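\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Real-Time Tariffs for EV Charging under Quadratic Supply Costs: The Exact Worst-Case Gap between Non-Cooperative and Cooperative Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of the cooperative saving a grid operator can secure from selfish electric vehicles when the retail price is a function of the aggregate load. The supply cost is quadratic with arbitrary memory, subject to a coercivity condition, and the operator knows at most a lower bound on the curvature of the private costs. Prices may be settled with a lag $h$ and may use $k$ continuous forward-looking indices of the load. We first prove that, in the mean field limit, the largest fraction that such a tariff, linear or not, guarantees over all fleets and all equilibria is exactly $1-\rho^2$. Here $\rho$ is the $(k+1)$-th canonical correlation between past and future loads a time $h$ apart, measured in the geometry of the cost and maximized over the splitting time. An affine tariff attains this value. When the curvature bound is positive, its guarantee carries over to $N$-agent Nash equilibria up to $O(1/N)$. We then compute $\rho$ for sticky prices, and show that adding an explicit multiple of the current load to the market price is optimal among all real-time tariffs as the horizon tends to infinity.
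\end{abstract}

\section{Introduction}

Large fleets of electric vehicles (EVs) are expected to be coordinated through prices. When the cost of supply is a sum of instantaneous terms, the operator can simply charge the marginal cost of the current load, and it needs no information about the drivers to do so. In practice the cost has memory: wholesale prices adjust gradually, and generators pay for ramping. The marginal cost of charging now then depends on load that has not yet occurred. A real-time price cannot depend on that load, and an operator who does not know the drivers' plans cannot compute it in advance.

Mean field games (MFGs), due to \citet{HMC06} and \citet{LL07}, are the standard framework for such populations. \citet{MCH13} applied them to EV charging with a price that depends on the current load, and \citet{AGM26} recently obtained existence and uniqueness for every continuous increasing price of this kind. Prices with memory appear in the sticky price models of \citet{WH19} for production and of \citet{BLW25} for charging.

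Our starting point is \citet{BLW25}, who construct approximately optimal strategies for both the non-cooperative and the cooperative game. Their two consistency systems differ by one backward equation. Its solution is a discounted integral of the future load, and it enters the cooperative control as a correction to the price. This raises three questions. How much is lost without the correction? How much of the loss can a price that uses only the observed load recover? For a general cost with memory, what is each additional forward-looking quantity worth?

Earlier work on efficiency does not answer these questions. \citet{CGT19} study the price of anarchy of a given MFG, and \citet{JBGO17} and \citet{JNS26} bound it for given pricing rules without memory. \citet{LSPV19} study a price of causality in resource procurement, without strategic agents. The closest pricing result is that of \citet{TX15}. When the supply cost couples two consecutive periods, they restore asymptotic optimality by charging for the previous period's demand one period late. We are not aware of an earlier determination of the best possible tariff when the permitted settlement is too short for exact marginal cost pricing.

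This paper solves that design problem for quadratic supply costs. We allow each price to be settled with a lag $h\ge0$ and to depend on the later load through $k\ge0$ continuous real indices. The efficiency of a tariff is the fraction of the cooperative saving that it guarantees, over all fleets and all mean field equilibria. Our contributions are the following three.

First, under a coercivity assumption, the largest efficiency of any such tariff is
\[
1-\rho_k(h)^2 ,
\]
where $\rho_k(h)$ is the largest, over all splitting times, of the $(k+1)$-th canonical correlations between past and future (Theorem \ref{thm:main}). Each forward-looking index thus removes exactly one canonical correlation. Nonlinear tariffs do no better than affine ones.

Second, under the optimal tariff every closed, strongly convex fleet has a unique equilibrium, even with heterogeneous vehicles, constraints and common noise (Proposition \ref{prop:exist}). With a known positive curvature bound, the efficiency guarantee holds for $N$ strategic agents up to $O(1/N)$ (Theorem \ref{thm:N}).

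Third, we evaluate the formula. For sticky prices it is explicit, and on long horizons the best real-time tariff is the market price plus a multiple of the current load (Theorem \ref{thm:sticky}). For positive mixtures of sticky prices with rates in a fixed range, the loss decays exponentially in $k$, uniformly in the horizon and the coupling strength (Proposition \ref{prop:mix}). For stationary costs in discrete time with no curvature bound, real-time tariffs keep a positive efficiency on long horizons exactly when the spectral density of the cost is a Muckenhoupt weight (Proposition \ref{prop:stat}).

Several of our tools come from other fields. The criterion of Section \ref{sec:game} uses the variational argument familiar from the price of anarchy \citep{Per07}, with linear valuations as the worst case \citep{JT04}. It has the same form as the primal--dual inequality of \citet{HK15} for online auctions. Lemma \ref{lem:aak} is a time-varying form of the theorem of \citet{AAK71}. It is due to \citet{Arv75} for $k=0$, and a discrete-time version is due to \citet{DV93}. \citet{SLH22} used the related Nehari problem for competitive control by a single decision maker. Counting real messages goes back to Hurwicz and to \citet{MR74}, and the use of the Borsuk--Ulam theorem against continuous encodings follows \citet{DHM89}.

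Section \ref{sec:model} presents the model. Section \ref{sec:game} analyzes the non-cooperative game under a given tariff, and Section \ref{sec:opt} finds the tariff that comes closest to cooperation. Section \ref{sec:ex} contains explicit solutions and numerical values, and Section \ref{sec:con} concludes. The lemmas are proved in Appendix \ref{app:A} and the propositions in Appendix \ref{app:B}.

\section{The Model and the Tariffs}\label{sec:model}

The time set $\mathbb T$ is either $[0,T]$ with Lebesgue measure or $\{1,\dots,T\}$ with counting measure. Let $H$ be the real space $L^2(\mathbb T)$, with inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. For a random element $v$ of $H$, put $\|v\|^2=\E|v|^2$.

Agent $i\in\{1,\dots,N\}$ chooses a charging rate $v^i$ in a set $\A_i\subset L^2(\Omega;H)$ and bears a private cost $F_i(v^i)\in\R$. The set $\A_i$ encodes the agent's information and constraints. In the guiding example, $\A_i$ consists of the square-integrable progressively measurable processes, $dX^i_t=v^i_t\,dt+\sigma_i\,dW^i_t$, and
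\begin{equation}\label{eq:LQ}
F_i(v^i)=\E\Big[\int_0^T\Big(\frac{\eta_i}{2}(X^i_t-\kappa_i)^2+\frac c2(v^i_t)^2-u_i(t)v^i_t\Big)dt+\frac{\gamma_i}{2}(X^i_T-\zeta_i)^2\Big],
\end{equation}
with $\eta_i,\gamma_i\ge0$. This is the vehicle of \citet{BLW25}, with an added term $u_i\in H$ that describes when the driver prefers to charge.

The operator buys the average load $Q=\frac1N\sum_iv^i$ at the market price $P=P^0+GQ$, where $P^0\in H$ and $G$ is a bounded linear operator on $H$. The supply cost per vehicle is
\[
C(Q)=\ip{P^0+GQ}{Q}.
\]
Every continuous quadratic cost that vanishes at zero has this form. The sticky price is
\begin{equation}\label{eq:sticky}
dP_t=\alpha(\beta+\mu Q_t-P_t)\,dt,\quad P_0=p_0,\qquad\text{so that}\quad (Gq)(t)=\mu\alpha\int_0^te^{-\alpha(t-s)}q(s)\,ds,
\end{equation}
where $\alpha>0$. \citet{BLW25} take $\mu=-1$.

A \emph{tariff} is any map $K:H\to H$, and the vehicles pay the unit price $K(Q)$. The individual and social costs of a profile $\bv=(v^1,\dots,v^N)$ are
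\[
J_i(\bv)=F_i(v^i)+\E\ip{K(Q)}{v^i},\qquad J_{soc}(\bv)=\frac1N\sum_{i=1}^NF_i(v^i)+\E\,C(Q).
\]
Any difference between the bills and the supply cost is a transfer, so it does not enter $J_{soc}$. The game of \citet{BLW25} has $K(Q)=P$. A profile is an \emph{$\epsilon$-Nash equilibrium} if no agent can lower $J_i$ by more than $\epsilon$ while the other control processes stay fixed.

The operator knows $P^0$, $G$ and a number $c\ge0$. We use the following assumptions, the last two of which concern a pair $(\A,F)$.

\medskip
\noindent\textbf{Assumption $\boldsymbol{(A_1)}$:} The operator $S:=cI+G+G^*$ satisfies $S\ge\delta I$ for some $\delta>0$.

\smallskip
\noindent\textbf{Assumption $\boldsymbol{(A_2)}$:} $0\in\A$. If $c>0$, then $\A$ and $F-\frac c2\|\cdot\|^2$ are convex.

\smallskip
\noindent\textbf{Assumption $\boldsymbol{(A_3)}$:} $\A$ is closed and convex, $F$ is lower semicontinuous, and $F-\frac{c'}2\|\cdot\|^2$ is convex for some $c'>0$ with $c'\ge c$.

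\medskip
Assumption $(A_1)$ is in force throughout, and we write
\[
(x,y)_S=\ip{Sx}{y},\qquad |x|_S^2=(x,x)_S .
\]
For $c=0$, Assumption $(A_2)$ requires no convexity. Assumption $(A_3)$ is used only for existence and uniqueness and for finite $N$. For $c>0$, example \eqref{eq:LQ} satisfies both, also with rate limits and plug-in windows that allow the vehicle to stay idle.

We next pass to the mean field limit, where the type of a vehicle is part of its randomness.

\begin{definition}
A \emph{fleet} consists of a probability space, a sub-$\sigma$-field $\mathcal F^0$ representing the common noise, a set $\A\subset L^2(\Omega;H)$ and a function $F:\A\to\R$ satisfying $(A_2)$. A control $v\in\A$ has load $Q=\E[v\,|\,\mathcal F^0]$ and social cost $J_{soc}(v)=F(v)+\E\,C(Q)$. A control $\hat v\in\A$ with load $\hat Q$ is a \emph{mean field equilibrium} (MFE) if $K(\hat Q)\in L^2(\Omega,\mathcal F^0;H)$ and $\hat v$ minimizes $F(v)+\E\ip{K(\hat Q)}{v}$ over $\A$.
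\end{definition}

Private costs matter only up to constants, so we measure performance by the \emph{saving} relative to an idle fleet,
\[
U(v)=J_{soc}(0)-J_{soc}(v).
\]
We use the same notation for $N$ agents. The cooperative game maximizes $U$.

\begin{definition}
A tariff \emph{guarantees} $\theta\in(0,1]$ if $U(\hat v)\ge\theta\sup_{v\in\A}U(v)$ for every fleet and every MFE $\hat v$. Its \emph{efficiency} is the supremum of such $\theta$, or zero if there is none.
\end{definition}

Finally, we specify what a tariff may depend on. Let $H^-_t$ be the space of loads that vanish after time $t$, and $H^+_t$ the space of loads that vanish up to and including time $t$.

\begin{definition}\label{def:type}
Let $h\ge0$ (an integer in discrete time) and $k\in\{0,1,\dots\}$. A tariff $K$ has \emph{type $(h,k)$} if for each $t\in\mathbb T$ there is a continuous map $\ell_t:H\to\R^k$ such that
\[
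q-q'\in H^+_{t+h}\ \text{ and }\ \ell_t(q)=\ell_t(q')\quad\Longrightarrow\quad K(q)-K(q')\in H_t^+ .
\]
\end{definition}

In words, the prices up to time $t$ are determined by the load up to time $t+h$ and by $k$ real indices. No regularity of $K$ is required. The indices must be continuous, since otherwise one real number could encode the whole path. Tariffs of type $(0,0)$ are the \emph{real-time} tariffs. The marginal cost tariff $P^0+(G+G^*)q$ guarantees $1$, by Theorem \ref{thm:crit} below. For \eqref{eq:sticky} it has type $(0,1)$, with index $\int_t^Te^{-\alpha(s-t)}q(s)\,ds$. The term $G^*q$ is then the correction $\alpha l(t)$ in the cooperative strategy of \citet{BLW25}.

\section{The Non-cooperative Game}\label{sec:game}

In this section the tariff is fixed. We proceed in three steps.
\begin{enumerate}
\item We bound the social loss at an equilibrium by an expression that involves only aggregate loads, and we exhibit fleets that attain the bound.
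\item We deduce an exact criterion for a tariff to guarantee $\theta$.
\item For affine tariffs, we show that the criterion also gives well-posedness and a guarantee for $N$ agents.
\end{enumerate}

Fix a reference load $\bar q\in H$, which may be zero or a forecast. For $a,z\in H$ define
\begin{align*}
r(a)&=S^{-1}\big(K(\bar q+a)-P^0-(G+G^*)\bar q+ca\big),\\
D(a,z)&=(r(a),z-a)_S+\tfrac12|a|_S^2-\tfrac12|z|_S^2 .
\end{align*}
Marginal cost pricing corresponds to $r(a)=a$. A \emph{test fleet} is a deterministic fleet with $\A=H$ and $F(v)=\frac c2|v|^2-\ip uv$ for some $u\in H$. It is example \eqref{eq:LQ} with identical vehicles and $\eta=\gamma=\sigma=0$.

\begin{lemma}\label{lem:basic}
For $q=\bar q+a$ and $q'=\bar q+z$,
\begin{equation}\label{eq:id}
\ip{K(q)}{q'-q}-\frac c2|q'-q|^2+C(q)-C(q')=D(a,z).
\end{equation}
For every fleet, every MFE $\hat v$ and every $v\in\A$ with load $Q$,
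\begin{equation}\label{eq:basic}
J_{soc}(\hat v)-J_{soc}(v)\le\E\,D(\hat Q-\bar q,\,Q-\bar q),
\end{equation}
and this does not require $0\in\A$. Moreover, every $q\in H$ is an MFE of a test fleet for which \eqref{eq:basic} is an equality for all $v\in H$.
\end{lemma}

The criterion is the inequality
\begin{equation}\label{eq:disc}
|a-\theta r(a)|_S^2\le(1-\theta)\,|a|_S^2\qquad\text{for all }a\in H .
\end{equation}

\begin{theorem}\label{thm:crit}
Let $K$ be any tariff and $\theta\in(0,1]$.
\begin{enumerate}
\item[(i)] $K$ guarantees $\theta$ if and only if \eqref{eq:disc} holds with $\bar q=0$.
\item[(ii)] For any $\bar q\in H$, \eqref{eq:disc} holds if and only if
\begin{equation}\label{eq:loss}
J_{soc}(\hat v)-J_{soc}(v)\le\frac{1-\theta}{2\theta}\,\E|Q-\bar q|_S^2
\end{equation}
for every fleet, every MFE $\hat v$ and every $v\in\A$.
\end{enumerate}
In both statements, the test fleets alone force \eqref{eq:disc}.
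\end{theorem}

\begin{proof}
Put
\begin{equation}\label{eq:R}
R(a)=\frac12|a|_S^2-(r(a),a)_S+\frac\theta2|r(a)|_S^2=\frac1{2\theta}\Big(|a-\theta r(a)|_S^2-(1-\theta)|a|_S^2\Big).
\end{equation}
Then \eqref{eq:disc} says that $R\le0$. Completing squares gives
\begin{align}
(1-\theta)D(a,0)+\theta D(a,z)&=R(a)-\frac\theta2|z-r(a)|_S^2,\label{eq:sq1}\\
D(a,z)-\frac{1-\theta}{2\theta}|z|_S^2&=R(a)-\frac1{2\theta}|z-\theta r(a)|_S^2.\label{eq:sq2}
\end{align}
For (i), take $\bar q=0$ and write
\begin{equation}\label{eq:split}
\theta U(v)-U(\hat v)=(1-\theta)\big(J_{soc}(\hat v)-J_{soc}(0)\big)+\theta\big(J_{soc}(\hat v)-J_{soc}(v)\big).
\end{equation}
By \eqref{eq:basic} and \eqref{eq:sq1}, this is at most $\E R(\hat Q)$. It equals $R(a)$ for the test fleet of Lemma \ref{lem:basic} with $\hat v=a$ and $v=r(a)$. This proves (i).

For (ii), \eqref{eq:basic} and \eqref{eq:sq2} show that the left side of \eqref{eq:loss} minus the right side is at most $\E R(\hat Q-\bar q)$. It equals $R(a)$ for the test fleet with $\hat v=\bar q+a$ and $v=\bar q+\theta r(a)$.
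\end{proof}

\begin{remark}
The degeneracy of the test fleets is not essential. Add to $F$ a term $\varepsilon\Phi$, where $\Phi$ is a continuous convex quadratic function, and add $\varepsilon\nabla\Phi(q)$ to $u$. Then $q$ remains an MFE, and the costs compared in the proof change by $O(\varepsilon)$. Letting $\varepsilon\downarrow0$ shows that \eqref{eq:disc} is also forced by vehicles \eqref{eq:LQ} with $\eta,\gamma>0$, if these coefficients may be small.
\end{remark}

Suppose now that $K$ is continuous and affine with linear part $K_0$, and that it satisfies \eqref{eq:disc}. Taking $a=0$ gives $r(0)=0$, so $Sr(a)=(cI+K_0)a$. By \eqref{eq:R},
\begin{equation}\label{eq:passive}
\ip{(cI+K_0)a}{a}\ge\frac12|a|_S^2\ge\frac\delta2|a|^2 .
\end{equation}
This is a strict passivity inequality, of the kind that \citet{BLW25} derive from the Positive Real Lemma. Here it follows from efficiency.

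\begin{proposition}\label{prop:exist}
Let $K$ be a continuous affine tariff that satisfies \eqref{eq:disc} for some $\bar q$ and $\theta\in(0,1]$. Then every fleet satisfying $(A_3)$ has exactly one MFE.
\end{proposition}

We shall use the following theorem of \citet{LS67}. Let $B$ be a bounded linear operator on a Hilbert space with $\ip{Bv}{v}\ge m\ip vv$ for some $m>0$, and let $\phi$ be proper, convex and lower semicontinuous. Then for every $f$ there is exactly one $v$ such that
\begin{equation}\label{eq:VI}
-(Bv+f)\in\partial\phi(v).
\end{equation}

\begin{theorem}\label{thm:N}
Let $c>0$, and let $K(q)=P^0+K_0q$ guarantee $\theta$, where $K_0$ is bounded and linear. There is a constant $M\ge1$, depending only on $c,\delta,\theta$ and the operator norm $L$ of $K_0$, with the following property. Suppose that every $(\A_i,F_i)$ satisfies $(A_2)$ and $(A_3)$, and that $\xi:=1/N+\sqrt\epsilon\le1/M$. Then the $N$-agent game has a unique Nash equilibrium, and every $\epsilon$-Nash equilibrium $\hat{\bv}$ satisfies
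\[
U(\hat{\bv})\ge(\theta-M\xi)\sup_{\bv}U(\bv)-2\sqrt\epsilon .
\]
\end{theorem}

\begin{proof}
Put $\|\bv\|_N^2=\frac1N\sum_i\|v^i\|^2$, so that $\|\bv\|_N\ge\|Q\|$. Let $\phi_i=F_i-\frac c2\|\cdot\|^2$ on $\A_i$, and $\phi_i=+\infty$ elsewhere.

For $N\ge2L/c$, each $J_i$ is convex in $v^i$. The Nash equilibria are then the solutions of
\[
-\big((B\bv)^i+P^0\big)\in\partial\phi_i(v^i)\quad\text{for all }i,\qquad (B\bv)^i:=cv^i+K_0Q+\tfrac1NK_0^*v^i .
\]
By \eqref{eq:passive},
\[
\frac1N\sum_i\E\ip{(B\bv)^i}{v^i}\ge c\big(\|\bv\|_N^2-\|Q\|^2\big)+\frac\delta2\|Q\|^2-\frac LN\|\bv\|_N^2 .
\]
Hence \eqref{eq:VI} gives existence and uniqueness once also $L/N<\min(c,\delta/2)$.

Let $\hat{\bv}$ be an $\epsilon$-Nash equilibrium, let $\bv$ be any profile, and put $d^i=v^i-\hat v^i$. If agent $i$ deviates to $\hat v^i+sd^i$ with $s\in(0,1]$, the price changes by $sK_0d^i/N$. By $(A_2)$,
\[
-\epsilon\le s\big(F_i(v^i)-F_i(\hat v^i)\big)-\frac c2s(1-s)\|d^i\|^2+s\,\E\ip{K(\hat Q)}{d^i}+\frac sN\E\ip{K_0d^i}{\hat v^i+sd^i}.
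\]
Both $\|d^i\|$ and $\|\hat v^i+sd^i\|$ are at most $\|\hat v^i\|+\|v^i\|$. Divide by $s$ and take $s=\sqrt\epsilon$, or let $s\downarrow0$ if $\epsilon=0$. With $M_1=c+2L$, we obtain
\[
F_i(\hat v^i)-F_i(v^i)\le\E\ip{K(\hat Q)}{d^i}-\frac c2\|d^i\|^2+M_1\xi\big(\|\hat v^i\|^2+\|v^i\|^2\big)+\sqrt\epsilon .
\]
Average over $i$ and apply \eqref{eq:id} with $\bar q=0$. Doing this for $\bv$ and for the zero profile, and using \eqref{eq:split}, \eqref{eq:sq1} and $R\le0$, we find
\begin{equation}\label{eq:Nerr}
U(\hat{\bv})\ge\theta U(\bv)-M_1\xi\big(\|\hat{\bv}\|_N^2+\|\bv\|_N^2\big)-\sqrt\epsilon .
\end{equation}

It remains to bound the norms. We have
\[
J_{soc}(\bv)=\frac1N\sum_i\phi_i(v^i)+\E\ip{P^0}{Q}+\frac c2\big(\|\bv\|_N^2-\|Q\|^2\big)+\frac12\E|Q|_S^2 .
\]
The last two terms form a quadratic form that is at least $\frac m2\|\bv\|_N^2$, where $m=\min(c,\delta)$. Each $\phi_i$ has a continuous affine minorant, so $U^*:=\sup U$ lies in $[0,\infty)$. Convexity gives $U^*\ge U(\bv/2)\ge\frac12U(\bv)+\frac m8\|\bv\|_N^2$. Thus
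\[
\|\bv\|_N^2\le\frac{8U^*-4U(\bv)}{m}
\]
for every profile. Insert this for $\bv$ and $\hat{\bv}$ in \eqref{eq:Nerr}, and let $U(\bv)\to U^*$. With $x=4M_1\xi/m$, the result is
\[
(1-x)\,U(\hat{\bv})\ge(\theta-3x)\,U^*-\sqrt\epsilon .
\]
If $M\ge12M_1/(m\theta)$, then $3x\le\min(\theta,M\xi)$, and the claim follows.
\end{proof}

\section{The Tariff Closest to Cooperation}\label{sec:opt}

We now optimize over all tariffs of a given type. The argument has three steps.
\begin{enumerate}
\item We measure the coupling between past and future by canonical correlations in the inner product $(\cdot,\cdot)_S$.
\item For any tariff, we find two opposite future loads that produce the same early prices. Criterion \eqref{eq:disc} then limits the efficiency.
\item We construct a linear operator that attains this limit at all times simultaneously.
\end{enumerate}

Let $E_t$ be the projection of $H$ onto $H_t^-$ that is orthogonal for $(\cdot,\cdot)_S$. Define
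\begin{equation}\label{eq:rho}
\rho_k(h)=\sup_{t\in\mathbb T}\ \sup_{\substack{Y\subset H^+_{t+h}\\ \dim Y=k+1}}\ \min_{y\in Y,\ |y|_S=1}|E_ty|_S ,
\end{equation}
with $\sup\emptyset=0$. The inner supremum is the $(k+1)$-th singular value of $E_t$ on $H^+_{t+h}$, that is, the $(k+1)$-th canonical correlation between $H_t^-$ and $H^+_{t+h}$. In particular, $\rho_0(0)$ is the cosine of the smallest angle between past and future. For $y\in H^+_{t+h}$, the functions $y$ and $E_ty$ have disjoint supports, so
\[
|y|_S^2-|E_ty|_S^2=|y-E_ty|_S^2\ge\delta|y|^2 .
\]
Since $S$ is bounded, it follows that $\rho_k(h)<1$. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Assume $(A_1)$, and put $\rho=\rho_k(h)$.
\begin{enumerate}
\item[(i)] Every tariff of type $(h,k)$ has efficiency at most $1-\rho^2$. This remains true if only test fleets are considered.
\item[(ii)] There is a bounded linear operator $K_0$ such that the tariff $P^0+K_0q$ has type $(h,k)$, with linear indices, and guarantees $1-\rho^2$.
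\item[(iii)] For every forecast $\bar q\in H$, the tariff $P^0+(G+G^*)\bar q+K_0(q-\bar q)$ has type $(h,k)$ and satisfies
\[
J_{soc}(\hat v)-J_{soc}(v)\le\frac{\rho^2}{2(1-\rho^2)}\,\E|Q-\bar q|_S^2
\]
for every fleet, every MFE $\hat v$ and every $v\in\A$ with load $Q$. No tariff of type $(h,k)$ satisfies this with a smaller nonnegative constant.
\end{enumerate}
Under the tariffs in (ii) and (iii), every fleet satisfying $(A_3)$ has a unique MFE.
\end{theorem}

When $v$ is the cooperative optimum, part (iii) bounds the loss by the squared error in forecasting the optimal load. This bound does not use $0\in\A$, so it also covers vehicles with hard energy requirements.

The construction rests on two lemmas. The first is an elementary extension principle, which is used to prove the second.

\begin{lemma}\label{lem:ext}
Let $\mathfrak q$ be a nonnegative quadratic form on a real vector space $V$. Let $\Lambda$ be a linear map from a subspace $V_0$ into a Hilbert space $Z$, with $|\Lambda y|_Z^2\le\mathfrak q(y)$ on $V_0$. Then $\Lambda$ has a linear extension to $V$ that satisfies the same bound.
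\end{lemma}

\begin{lemma}\label{lem:aak}
There is a linear operator $\Delta$ on $H$ such that $|\Delta y|_S\le\rho_k(h)|y|_S$ for all $y\in H$, and such that for every $t\in\mathbb T$ the restriction of $E_t(I-\Delta)$ to $H^+_{t+h}$ has rank at most $k$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with the impossibility statements. Let $K$ have type $(h,k)$ and satisfy \eqref{eq:disc} for some $\bar q$ and $\theta\in(0,1]$. We claim that $\theta\le1-\rho^2$.

Fix $t$ and a subspace $Y\subset H^+_{t+h}$ of dimension $k+1$. The map $y\mapsto\ell_t(\bar q+y)$ is continuous from the $k$-sphere $\{y\in Y:|y|_S=1\}$ to $\R^k$. By the Borsuk--Ulam theorem, some point $y$ of this sphere satisfies
\[
\ell_t(\bar q+y)=\ell_t(\bar q-y).
\]
For $k=0$ this is trivial. By Definition \ref{def:type},
\[
S\big(r(y)-r(-y)\big)=K(\bar q+y)-K(\bar q-y)+2cy\in H_t^+ .
\]
Hence $r(y)-r(-y)$ is $S$-orthogonal to $H_t^-$, that is, $E_tr(y)=E_tr(-y)$. Therefore
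\[
2E_ty=E_t\big(y-\theta r(y)\big)-E_t\big(-y-\theta r(-y)\big).
\]
Applying \eqref{eq:disc} at $y$ and at $-y$ gives $|E_ty|_S\le\sqrt{1-\theta}$. Since $t$ and $Y$ were arbitrary, $\rho^2\le1-\theta$, as claimed. Theorem \ref{thm:crit}(i) now gives part (i). Every nonnegative constant has the form $(1-\theta)/(2\theta)$ with $\theta\in(0,1]$, so Theorem \ref{thm:crit}(ii) gives the last assertion of part (iii).

For the construction, let $\theta=1-\rho^2$, take $\Delta$ from Lemma \ref{lem:aak}, and set
\begin{equation}\label{eq:K0}
K_0=\frac1\theta\,S(I-\Delta)-cI .
\end{equation}
The tariff in (ii) is the tariff in (iii) with $\bar q=0$. For any $\bar q$ we have $r(a)=\theta^{-1}(I-\Delta)a$. Thus $a-\theta r(a)=\Delta a$, and \eqref{eq:disc} holds. Theorem \ref{thm:crit} gives the two guarantees, and Proposition \ref{prop:exist} gives existence and uniqueness.

It remains to check the type. Let $\ell_t(q)$ be the coordinates of $E_t(I-\Delta)(q\mathbf 1_{(t+h,T]})$ in a basis of $E_t(I-\Delta)H^+_{t+h}$, padded with zeros to length $k$. This is a bounded linear map into $\R^k$. Suppose that $y=q-q'\in H^+_{t+h}$ and $\ell_t(q)=\ell_t(q')$. Then $E_t(I-\Delta)y=0$, so for all $x\in H_t^-$,
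\[
\ip{K_0y}{x}=\theta^{-1}\big((I-\Delta)y,x\big)_S-c\ip yx=0 .
\]
Hence $K_0y\in H_t^+$, which completes the proof.
\end{proof}

\begin{remark}
We have $\rho_k(h)=0$ exactly when, for every $t$, the map $y\mapsto((G+G^*)y)\mathbf 1_{[0,t]}$ has rank at most $k$ on $H^+_{t+h}$. By Theorem \ref{thm:main}, this rank condition is necessary and sufficient for some tariff of type $(h,k)$ to guarantee the full cooperative saving.
\end{remark}

\begin{remark}
In discrete time, the indices of \eqref{eq:K0} can be generated by at most $k$ backward equations. The space $Z_t=\{y\in H^+_{t+h}:K_0y\in H_t^+\}$ has codimension at most $k$ in $H^+_{t+h}$, and $Z_{t+1}\subset Z_t$. So the class $l_t$ of $q\mathbf 1_{(t+h,T]}$ modulo $Z_t$ is a linear function of $l_{t+1}$ and $q_{t+h+1}$.
\end{remark}

\section{Explicit Solutions and Numerical Values}\label{sec:ex}

We first solve the sticky price model. For $\mu=-1$, the hypothesis below reads $c>2$. It follows from the condition $(c-2)\eta>\alpha^2$ that \citet{BLW25} impose for their cooperative game.

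\begin{theorem}\label{thm:sticky}
Consider \eqref{eq:sticky} with $c>0$ and $c+2\mu>0$. Put $\chi=\sqrt{c(c+2\mu)}$ and $b=\alpha\chi/c$. Then $(A_1)$ holds, and the following statements are true.
\begin{enumerate}
\item[(i)] For $0\le h<T$ we have $\rho_1(h)=0$ and
\[
\rho_0(h)=\frac{|\mu|\,e^{-\alpha h}}{c+\mu+\chi\coth\big(b(T-h)/2\big)} .
\]
As $T\to\infty$, the optimal efficiency of real-time tariffs decreases to $\theta_\infty=4c\chi/(c+\chi)^2$.
\item[(ii)] The real-time tariff
\[
P_t+\tau^*Q_t,\qquad \tau^*=\frac{\chi-c}{2},
\]
guarantees $\theta_\infty$ on every horizon.
\item[(iii)] For the market price $K(Q)=P$, the infimum over $T$ of the efficiency is $\theta_0=\chi^2/(c+\mu)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The operator $S$ is the compression to $[0,T]$ of the convolution operator on $\R$ with symbol
\[
\hat S(\omega)=c+\frac{2\mu\alpha^2}{\alpha^2+\omega^2}\ge\min(c,c+2\mu)>0 .
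\]
This gives $(A_1)$.

(i) For $x\in H_t^-$ and $y\in H^+_{t+h}$,
\begin{equation}\label{eq:rank1}
(x,y)_S=\mu\alpha e^{-\alpha h}\int_0^te^{-\alpha(t-s)}x(s)\,ds\int_{t+h}^Te^{-\alpha(s-t-h)}y(s)\,ds .
\end{equation}
This form has rank at most one, so $\rho_1(h)=0$. Let $S_t$ be the compression of $S$ to $[0,t]$, and let $e_t(s)=e^{-\alpha(t-s)}$. Then $\sup_x\ip{e_t}{x}^2/|x|_S^2=\ip{e_t}{S_t^{-1}e_t}$.

To compute this number, take $x(s)=b\cosh bs+\alpha\sinh bs$ on $[0,t]$. Then $\int_0^se^{-\alpha(s-s')}x(s')\,ds'=\sinh bs$, and
\[
f(s):=(S_tx)(s)=cx(s)+\mu\alpha\sinh bs+\mu\alpha\int_s^te^{-\alpha(s'-s)}x(s')\,ds' .
\]
Differentiation gives $\alpha f-f'=\big(c(\alpha^2-b^2)+2\mu\alpha^2\big)\sinh bs=0$. Hence $f=f(t)e_t$, and
\[
\alpha\ip{e_t}{S_t^{-1}e_t}=\frac{\alpha\sinh bt}{f(t)}=\frac1{c+\mu+\chi\coth bt}=:g(t).
\]
By time reversal, the second integral in \eqref{eq:rank1} contributes $g(T-h-t)$ in the same way. Therefore
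\[
\rho_0(h)^2=\mu^2e^{-2\alpha h}\sup_{0<t<T-h}g(t)\,g(T-h-t).
\]
Since $c+\mu>0$ and $\coth$ is log-convex, $1/g$ is log-convex. So the supremum is attained at $t=(T-h)/2$, which gives the formula. Finally, $\mu=(\chi^2-c^2)/(2c)$, so $\rho_0(0)$ increases to $|\chi-c|/(\chi+c)$ as $T\to\infty$.

(ii) and (iii) Consider the tariff $P+\tau Q$ with $\tau\in\{\tau^*,0\}$, and put $\Gamma=(c+\tau)I+G$. By Theorem \ref{thm:crit} and \eqref{eq:sq1}, it guarantees $\theta$ if and only if
\[
\ip{\Gamma a}{a-\theta z}\ge\frac12\ip{Sa}a-\frac\theta2\ip{Sz}z\qquad\text{for all }a,z\in H .
\]
By translation invariance and density, this holds for every $T$ if and only if it holds for the corresponding convolution operators on $L^2(\R)$. Minimizing over $z$ and applying Plancherel's theorem turns this into $2\operatorname{Re}\hat\Gamma\ge\hat S+\theta|\hat\Gamma|^2/\hat S$, where $\hat\Gamma(\omega)=c+\tau+\mu\alpha/(\alpha+i\omega)$. Equivalently,
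\[
1-\theta\ge\frac{|\hat\Gamma-\hat S|^2}{|\hat\Gamma|^2}=\frac{\tau^2\omega^2+\alpha^2(\mu-\tau)^2}{(c+\tau)^2\omega^2+\alpha^2(c+\mu+\tau)^2}\qquad\text{for all }\omega\in\R .
\]
For $\tau=\tau^*$ we have
\[
\frac{\tau}{c+\tau}=\frac{\mu-\tau}{c+\mu+\tau}=\frac{\chi-c}{\chi+c},
\]
so the right side is identically $1-\theta_\infty$. For $\tau=0$, its maximum is $\mu^2/(c+\mu)^2=1-\theta_0$.
\end{proof}

The two constants are related by $\theta_\infty=2\sqrt{\theta_0}/(1+\sqrt{\theta_0})$. So when the market price is very inefficient, the optimal correction raises the efficiency from $\theta_0$ to about $2\sqrt{\theta_0}$.

A price with many time scales can need many indices for exact optimality. The next result shows that a few of them recover almost all of the saving.

\begin{proposition}\label{prop:mix}
Let $\mathbb T=[0,T]$, $c>0$ and $(Gq)(t)=\int_0^t\int e^{-\alpha(t-s)}\nu(d\alpha)\,q(s)\,ds$, where $\nu$ is a finite positive measure on $[\alpha_1,\alpha_2]$ and $0<\alpha_1<\alpha_2$. Then, for all $T$, $c$ and $\nu$,
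\[
\rho_k(h)^2\le4\exp\Big(-2\alpha_1h-\frac{\pi^2k}{\log(4\alpha_2/\alpha_1)}\Big).
\]
\end{proposition}

Without lag or indices, the efficiency can tend to zero on long horizons. For stationary costs, Theorem \ref{thm:main} reduces this question to the prediction problem of \citet{HS60}.

\begin{proposition}\label{prop:stat}
Let $\mathbb T=\{1,\dots,T\}$, $c=0$ and
\[
|q|_S^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_tq_te^{it\omega}\Big|^2w(\omega)\,d\omega ,
\]
where $w\ge0$ is even, integrable and not almost everywhere zero. Let $\theta_T$ be the optimal efficiency of real-time tariffs.
\begin{enumerate}
\item[(i)] $\inf_T\theta_T>0$ if and only if $w$ satisfies the Muckenhoupt condition
\[
\sup_{J}\ \frac1{|J|^2}\int_Jw\int_J\frac1w<\infty ,
\]
where $J$ ranges over the arcs of the circle.
\item[(ii)] For the ramping cost $w(\omega)=|1-e^{i\omega}|^2$ and even $T$, we have $\theta_T=4(T+1)/(T+2)^2$. Tariffs of type $(1,0)$ or $(0,1)$ attain efficiency one.
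\end{enumerate}
\end{proposition}

Table \ref{tab} evaluates the formulas of Theorem \ref{thm:sticky} for $\alpha=1$. The first row has the values of $\alpha$, $\mu$ and $c$ used by \citet{BLW25}, whose horizon is $T=2$. In that row, the worst-case loss on long horizons falls from $11.1\%$ under the market price to $2.9\%$ under the corrected price, and no real-time tariff reduces it further. The gain is much larger in the second row, which is close to losing coercivity, and in the fourth, where the vehicles are very flexible.

\begin{table}[ht]
\centering
\begin{tabular}{rr|r|ccc|c}
\hline
& & & \multicolumn{3}{c|}{infimum over all horizons} & $T=2$\\
$\mu$ & $c$ & $\tau^*$ & market price & best $(0,0)$ & best $(1,0)$ & best $(0,0)$\\
\hline
$-1$ & $4$ & $-0.586$ & $0.889$ & $0.971$ & $0.996$ & $0.983$\\
$-1$ & $2.05$ & $-0.865$ & $0.093$ & $0.467$ & $0.928$ & $0.897$\\
$1$ & $1$ & $0.366$ & $0.750$ & $0.928$ & $0.990$ & $0.932$\\
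$1$ & $0.05$ & $0.135$ & $0.093$ & $0.467$ & $0.928$ & $0.467$\\
\hline
\end{tabular}
\caption{Efficiency under sticky prices, by tariff type $(h,k)$.}\label{tab}
\end{table}

If the time scales in Proposition \ref{prop:mix} range from a quarter of an hour to a day, then $\alpha_2/\alpha_1=96$, and four indices guarantee more than $99.4\%$ of the cooperative saving. For a pure ramping cost over $96$ quarter-hour slots, Proposition \ref{prop:stat} shows that the best real-time tariff guarantees only about $4\%$. In this case a settlement one slot late, as in \citet{TX15}, raises the guarantee to $100\%$.

\section{Conclusion}\label{sec:con}

For quadratic supply costs satisfying $(A_1)$, we have found the exact worst-case gap between non-cooperative and cooperative charging under the best tariff, for every settlement lag and every number of continuous forward-looking indices. The gap is a squared canonical correlation between past and future, and an affine tariff attains it. For sticky prices, one index closes the gap. Without an index or a lag, a linear correction in the current load is asymptotically optimal on long horizons. The impossibility statements concern price-taking vehicles, a common unit price and the worst equilibrium. Mechanisms in which vehicles report their preferences, and non-quadratic supply costs, are not covered.

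\appendix
\section{Proofs of the Lemmas}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Expanding the squares gives
\begin{align*}
C(q)-C(q')&=-\ip{P^0+(G+G^*)\bar q}{z-a}+\ip{Ga}a-\ip{Gz}z,\\
-\frac c2|q'-q|^2&=c\ip a{z-a}+\frac c2|a|^2-\frac c2|z|^2 .
\end{align*}
Adding these to $\ip{K(q)}{z-a}$ yields \eqref{eq:id}.

Let $\hat v$ be an MFE, and put $\Psi(v)=F(v)+\E\ip{K(\hat Q)}v$. We claim that
\[
\Psi(v)-\Psi(\hat v)\ge\frac c2\|v-\hat v\|^2\ge\frac c2\|Q-\hat Q\|^2 .
\]
The second inequality is Jensen's. For $c=0$, the first is the optimality of $\hat v$. For $c>0$, it follows from
\[
\Psi(\hat v)\le\Psi\big(\hat v+s(v-\hat v)\big)\le(1-s)\Psi(\hat v)+s\Psi(v)-\frac c2s(1-s)\|v-\hat v\|^2
\]
on dividing by $s$ and letting $s\downarrow0$. Since $K(\hat Q)$ is $\mathcal F^0$-measurable, the claim gives
\[
F(\hat v)-F(v)\le\E\Big[\ip{K(\hat Q)}{Q-\hat Q}-\frac c2|Q-\hat Q|^2\Big].
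\]
Adding $\E[C(\hat Q)-C(Q)]$ and using \eqref{eq:id} proves \eqref{eq:basic}.

Given $q\in H$, take the test fleet with $u=K(q)+cq$. Then $F(v)+\ip{K(q)}v=\frac c2|v-q|^2-\frac c2|q|^2$. Thus $q$ is an MFE, and both inequalities of the claim are equalities.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
Divide $V$ by the null space of $\mathfrak q$ and complete the quotient to a Hilbert space $\tilde V$. The map $\Lambda$ induces a contraction from the closure $\tilde V_0$ of the image of $V_0$ into $Z$. The extension is the composition of the natural map $V\to\tilde V$, the orthogonal projection onto $\tilde V_0$, and this contraction.
\end{proof}

The next proof combines the method of maximal nonnegative subspaces of \citet{BH83} with a one-step extension in the manner of \citet{Par78}.

\begin{proof}[Proof of Lemma \ref{lem:aak}]
Write $\rho=\rho_k(h)$. Orthogonality and self-adjointness refer to $(\cdot,\cdot)_S$ throughout. We first treat finitely many times $t_1<\dots<t_n$. Put
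\[
V_j=H^+_{t_j+h},\qquad \Pi_j=E_{t_j},\qquad \mathfrak b_j(y)=\rho^2|y|_S^2-|\Pi_jy|_S^2 .
\]
The spaces $V_j$ decrease and the projections $\Pi_j$ increase, so $\mathfrak b_j\ge\mathfrak b_{j+1}$.

\emph{Step 1: a backward induction.} We construct subspaces $N_1\supset\dots\supset N_n$ such that $N_j$ has codimension at most $k$ in $V_j$ and $\mathfrak b_j\ge0$ on $N_j$. Start from $N_{n+1}=\{0\}$, and suppose that $N_{j+1}$ is given. Then $N_{j+1}\subset V_j$ and $\mathfrak b_j\ge0$ on $N_{j+1}$.

On $V_j$, the form $\mathfrak b_j$ is represented by a bounded self-adjoint operator. Let $V_j=Y_+\oplus Y_-$ be the decomposition into its spectral subspaces for $[0,\infty)$ and $(-\infty,0)$. Then $\mathfrak b_j(y_++y_-)=\mathfrak b_j(y_+)+\mathfrak b_j(y_-)$, with $\mathfrak b_j\ge0$ on $Y_+$ and $\mathfrak b_j<0$ on $Y_-\setminus\{0\}$. If $Y_-$ contained a subspace of dimension $k+1$, the minimum of $|\Pi_jy|_S$ over its compact unit sphere would exceed $\rho$, contradicting \eqref{eq:rho}. So $\dim Y_-\le k$, and $-\mathfrak b_j$ makes $Y_-$ a Hilbert space.

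For $y=y_++y_-\in N_{j+1}$ we have $-\mathfrak b_j(y_-)\le\mathfrak b_j(y_+)$. In particular, $y_+=0$ forces $y_-=0$. Hence $N_{j+1}$ is the graph of a linear map $\Lambda$ from a subspace of $Y_+$ to $Y_-$, with $-\mathfrak b_j(\Lambda y_+)\le\mathfrak b_j(y_+)$. Extend $\Lambda$ to $Y_+$ by Lemma \ref{lem:ext}, and let $N_j$ be the graph of the extension. It contains $N_{j+1}$, it has codimension $\dim Y_-$ in $V_j$, and $\mathfrak b_j\ge0$ on it.

\emph{Step 2: a forward induction.} Put $\Pi_0=0$, $\Delta_0=0$ and $N_0=H$. We construct linear maps $\Delta_j:H\to\Pi_jH$ such that $|\Delta_jy|_S\le\rho|y|_S$ on $H$ and $\Delta_j=\Pi_j$ on $N_j$. Suppose that $\Delta_{j-1}$ is given. For $y\in N_j\subset N_{j-1}$,
\[
|(\Pi_j-\Pi_{j-1})y|_S^2=|\Pi_jy|_S^2-|\Delta_{j-1}y|_S^2\le\rho^2|y|_S^2-|\Delta_{j-1}y|_S^2 .
\]
The right side is a nonnegative quadratic form on $H$. By Lemma \ref{lem:ext}, the restriction of $\Pi_j-\Pi_{j-1}$ to $N_j$ extends to a linear map $\Lambda_j:H\to(\Pi_j-\Pi_{j-1})H$ with the same bound. The ranges of $\Delta_{j-1}$ and $\Lambda_j$ are orthogonal, so $\Delta_j=\Delta_{j-1}+\Lambda_j$ has both required properties.

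Let $\Delta=\Delta_n$. Then $\Pi_j\Delta=\Delta_j$, so $\Pi_j(I-\Delta)$ vanishes on $N_j$. Its rank on $V_j$ is therefore at most $k$.

\emph{Step 3: all times.} The set of operators with $S$-norm at most $\rho$ is compact in the weak operator topology. The rank condition at time $t$ says that
\[
\det\Big[\big((I-\Delta)y_i,x_j\big)_S\Big]_{i,j=0}^k=0\qquad\text{for all }y_0,\dots,y_k\in H^+_{t+h},\ x_0,\dots,x_k\in H_t^- .
\]
It therefore defines a closed subset. By Step 2, any finitely many of these subsets intersect. Hence all of them do.
\end{proof}

\section{Proofs of the Propositions}\label{app:B}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Let $\phi=F-\frac{c'}2\|\cdot\|^2$ on $\A$, and $\phi=+\infty$ elsewhere in $L^2(\Omega;H)$. A control is an MFE if and only if it solves \eqref{eq:VI} with $f=K(0)$ and $Bv=c'v+K_0Q$, where $Q=\E[v\,|\,\mathcal F^0]$. By \eqref{eq:passive} and $c'\ge c$,
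\[
\E\ip{Bv}v=c'\|v-Q\|^2+\E\ip{(c'I+K_0)Q}{Q}\ge\min(c',\delta/2)\,\|v\|^2 .
\]
So \eqref{eq:VI} has exactly one solution.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
We use Zolotarev's estimate in the form given by \citet[Section 3]{BT17}. There are points $a_1,\dots,a_k\in[\alpha_1,\alpha_2]$ such that $\mathcal B(\lambda)=\prod_j(\lambda-a_j)/(\lambda+a_j)$ satisfies
\[
\varepsilon_k^2:=\max_{[\alpha_1,\alpha_2]}|\mathcal B|^2\le4\exp\Big(-\frac{\pi^2k}{\log(4\alpha_2/\alpha_1)}\Big).
\]
Put $I_\alpha(q)=\iint e^{-\alpha|s-s'|}q(s)q(s')\,ds\,ds'\ge0$. Then $|q|_S^2=c|q|^2+\int I_\alpha(q)\,\nu(d\alpha)$, so $(A_1)$ holds. For $x\in H_t^-$ and $y\in H^+_{t+h}$, define
\[
\tilde x(\lambda)=\int_0^te^{-\lambda(t-s)}x(s)\,ds,\qquad\tilde y(\lambda)=\int_{t+h}^Te^{-\lambda(s-t-h)}y(s)\,ds .
\]
These entire functions are bounded in the right half-plane. The function $e^{-\alpha|s|}$ is the Fourier transform of the Poisson kernel, so
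\[
I_\alpha(y)=\int_\R|\tilde y(i\omega)|^2\,\frac{\alpha\,d\omega}{\pi(\alpha^2+\omega^2)},
\]
and likewise for $x$. The Poisson formula and Jensen's inequality give $|\tilde x(\alpha)|^2\le I_\alpha(x)$.

Every subspace of $H^+_{t+h}$ of dimension $k+1$ contains a vector $y$ with $|y|_S=1$ such that $\tilde y$ vanishes at $a_1,\dots,a_k$, counted with multiplicity. Then $\tilde y/\mathcal B$ is bounded and analytic in the right half-plane, and $|\mathcal B|=1$ on the imaginary axis. The same argument gives $|\tilde y(\alpha)|^2\le|\mathcal B(\alpha)|^2I_\alpha(y)$. By the Cauchy--Schwarz inequality,
\[
(x,y)_S=\int e^{-\alpha h}\,\tilde x(\alpha)\,\tilde y(\alpha)\,\nu(d\alpha)\le e^{-\alpha_1h}\varepsilon_k\,|x|_S\qquad\text{for all }x\in H_t^- .
\]
Hence $|E_ty|_S\le e^{-\alpha_1h}\varepsilon_k$, and the bound follows from \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
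A nonzero trigonometric polynomial has finitely many zeros, so $(A_1)$ holds for each $T$.

(i) By Theorem \ref{thm:main},
\[
\theta_T=1-\rho_0(0)^2=\inf_t\ \inf_{x\in H_t^-,\ 0\ne y\in H_t^+}\frac{|x+y|_S^2}{|y|_S^2}.
\]
By translation invariance, $\inf_T\theta_T>0$ if and only if the Riesz projection $\sum_jq_je^{ij\omega}\mapsto\sum_{j>0}q_je^{ij\omega}$ is bounded in $L^2(w)$ on trigonometric polynomials with real coefficients. Since $w$ is even, the squared norm of a polynomial with complex coefficients is the sum of the squared norms given by their real and imaginary parts. So the restriction to real coefficients is immaterial. By the theorem of \citet{HMW73}, the Riesz projection is bounded on $L^2(w)$ if and only if $w$ satisfies the stated condition.

(ii) Here $S$ is tridiagonal, with $2$ on the diagonal and $-1$ next to it. For $x\in H_t^-$ and $y\in H_t^+$ we have $(x,y)_S=-x_ty_{t+1}$. This gives $\rho_0(1)=\rho_1(0)=0$. The last diagonal entry of the inverse of the leading $t\times t$ block of $S$ is $t/(t+1)$, so $\sup_xx_t^2/|x|_S^2=t/(t+1)$. By symmetry, $\sup_yy_{t+1}^2/|y|_S^2=(T-t)/(T-t+1)$. Therefore
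\[
\theta_T=\min_t\Big(1-\frac{t\,(T-t)}{(t+1)(T-t+1)}\Big)=\min_t\frac{T+1}{(t+1)(T-t+1)}=\frac{4(T+1)}{(T+2)^2}.\qedhere
\]
\end{proof}

\end{document}
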